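# An SPSA-Based Actor–Critic Algorithm for Markov Decision Processes: A Counterexample and a Short Proof of a Corrected Convergence Theorem

Claude

*Autonomous unpublished manuscript*

***Abstract*—The convergence theorem of Bhatnagar and Kumar for their simultaneous perturbation actor–critic algorithm is shown to be false as stated. It fails for a one-state problem with affine cost, under the step sizes and perturbations of their own experiments. A corrected theorem is then given a short proof that uses no differential equations. It applies to the original recursions when each perturbation is held over a suitable block of updates, and also when the number of critic steps per update grows. With symmetric perturbations and the original smoothness assumption, the policy spends all but a small fraction of its time near the Kuhn–Tucker set. Under a weak Sard condition it eventually stays there, which is the original conclusion.**

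***Index Terms*—Actor–critic algorithms, counterexample, Markov decision processes, projected stochastic approximation, simultaneous perturbation stochastic approximation (SPSA).**

## I. Introduction

Actor–critic methods solve a Markov decision process (MDP) from simulated transitions. A critic estimates the cost of the current policy, and an actor uses the estimate to improve that policy. In [6], the two run on different timescales, so that the critic sees an almost constant policy.

In [3], Bhatnagar and Kumar combine this idea with the SPSA estimate of [10] to treat compact action sets. Two critics evaluate two policies perturbed by an amount of order $\delta$, and their difference drives the actor. The main result, [3, Th. 1], asserts that for every $\epsilon>0$ and all small $\delta$, the policy converges with probability one to the $\epsilon$-neighborhood of the Kuhn–Tucker set. The argument uses a stability theorem for Q-learning, several ordinary differential equations (ODEs), a perturbation theorem of Hirsch, and the projected ODE method of [7]. We know of no other proof and no earlier correction.

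In this note, we show that **the assertion is false, so it cannot be proved at full strength**. The policy moves slowly, but the perturbed policies jump at every update, and the critics cannot follow them. We therefore prove a corrected theorem. Its essential new hypothesis gives the critics time to respond to each perturbation. We also take the perturbations to be symmetric, as in [10] and in the experiments of [3]. For the last step only, we assume that the critical values of the cost contain no interval.

Two observations keep the proof short. First, the actor increment is linear in the critics, so only their conditional means need to be estimated, and these obey a linear contraction. Second, projection onto a box is controlled by the last visit of each coordinate to an endpoint. Beyond calculus and elementary probability, the proof uses only the fact that an $L^2$-bounded martingale converges almost surely (a.s.). No lemma of [3] is used.

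Several ingredients come from earlier work. In [1] and [2], perturbed parameters are held fixed over lengthening intervals. Our Lyapunov function is that of [3], Lemma 1 is a form of the policy gradient formula [11], and the cancellation in Lemma 2 is that of [10]. The last-visit device is familiar from the queueing recursion of [8], and a related coordinatewise argument appears in [4]. The final step adapts the classical non-escape argument, as presented in [5, Sec. 3.3]. The closest general result that we know is [12], which treats unconstrained biased gradient search through chain recurrence.

Section II sets out the model and the algorithm. Section III proves the corrected theorem, Section IV gives the counterexample, and Section V concludes.

## II. Framework and Algorithm

The state space is $S=\{1,\ldots,s\}$, and each action set $A(i)\subset\mathbb R^N$ is a product of compact intervals. Action $a$ in state $i$ leads to state $j$ with probability $p(i,j,a)$, at cost $K(i,a,j)\ge0$. The discount factor is $\alpha\in(0,1)$.

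*Assumption (A):* The functions $K$ and $p$ are $C^1$ in the action.

A stationary policy $\pi$ is a point of the box
$$X=\prod_{i}A(i)=\prod_{l=1}^d[\underline a_l,\bar a_l].$$
We discard any coordinate with $\underline a_l=\bar a_l$, since it never moves. Write $\pi[i]$ for the action in state $i$, $\pi_l$ for the $l$th scalar coordinate, and $i(l)$ for the state to which that coordinate belongs. Let $\Gamma$ be the coordinatewise projection onto $X$, and let $\|\cdot\|$ be the sup norm.

Let $P_\pi$ be the transition matrix and $\bar K_\pi$ the vector of expected one-step costs under $\pi$. The value function $V_\pi$ is the fixed point of $F_\pi V=\bar K_\pi+\alpha P_\pi V$. Thus $V_\pi=(I-\alpha P_\pi)^{-1}\bar K_\pi$, which is $C^1$ in $\pi$. Put
$$J(\pi)=\sum_{i}V_\pi(i),\qquad w_0=\frac{1-\alpha}{2s}.$$

*Lemma 1:* For each $\pi$ and $l$, there is $v\in[2w_0,1]$ with $\partial_lV_\pi(i(l))=v\,\partial_lJ(\pi)$.

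*Proof:* Let $i=i(l)$ and $G=(I-\alpha P_\pi)^{-1}=\sum_{t\ge0}\alpha^tP_\pi^t$. Only row $i$ of $F_\pi$ depends on $\pi_l$. Differentiating $V_\pi=F_\pi V_\pi$ therefore shows that $\partial_lV_\pi$ is a multiple of column $i$ of $G$. Take $v=G_{ii}/\sum_jG_{ji}$, and note that $G_{ii}\ge1$ and $0\le G_{ji}\le1/(1-\alpha)$. ■

The Kuhn–Tucker set $M$ consists of the policies such that, for every $l$, the derivative $\partial_lV_\pi(i(l))$ is positive only if $\pi_l=\underline a_l$ and negative only if $\pi_l=\bar a_l$. These are the equilibria of the ODE [3, (10)]. The formula for $M$ in [3] omits the minus sign of that ODE, but our counterexample works with either sign. Let $M^\epsilon$ be the set of policies at distance less than $\epsilon$ from $M$.

With $g=\nabla J(\pi)$, define
$$\psi(\pi)=g\cdot\big(\pi-\Gamma(\pi-w_0g)\big)=\sum_l|g_l|\min(w_0|g_l|,R_l),\tag{1}$$
where $R_l=\pi_l-\underline a_l$ if $g_l\ge0$, and $R_l=\bar a_l-\pi_l$ otherwise. The function $\psi$ is continuous and nonnegative. By Lemma 1, its zero set is $M$, which therefore contains the minimizers of $J$.

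The algorithm uses a constant $\delta>0$ and positive step sizes with
$$\sum_n b(n)=\sum_n c(n)=\infty,\quad \sum_n\big(b(n)^2+c(n)^2\big)<\infty,\quad c(n)=o(b(n)).\tag{2}$$
In round $n$, a random vector $\Delta(n)$ defines the policies
$$\pi^1(n)=\Gamma(\pi(n)-\delta\Delta(n)),\qquad \pi^2(n)=\Gamma(\pi(n)+\delta\Delta(n)).$$
The critics start at $V^1_0=V^2_0=0$. For $r=1,2$, the vector $V^r_{n+1}$ is obtained from $V^r_n$ by a prescribed number $L_n\ge1$ of updates
$$V(i)\leftarrow V(i)+b(n)\big(K(i,a,\eta)+\alpha V(\eta)-V(i)\big),\tag{3}$$
each made simultaneously for all $i$. Here $a=\pi^r(n)[i]$, and $\eta$ is a fresh sample from $p(i,\cdot,a)$. For a fixed $\theta\in\{0,1\}$, the actor is
$$\pi(n+1)=\Gamma(\pi(n)+u(n)),\qquad u_l(n)=c(n)\,\frac{V^1_{n+\theta}(i(l))-V^2_{n+\theta}(i(l))}{2\delta\Delta_l(n)}.\tag{4}$$
With $L_n\equiv L$ and $\theta=0$, these are recursions (6) and (7) of [3], whose $V^r_{nL}$ is our $V^r_n$. The choice $\theta=1$ lets the actor read the critics at the end of the round.

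Fix integers $0=n_0<n_1<\cdots$, and call $B_k=\{n_k,\ldots,n_{k+1}-1\}$ the $k$th block.

*Assumption (B):* The vector $\Delta(n)$ is constant on each block. The components of $\Delta(n_k)$ are drawn, independently of one another and of the past, from a fixed symmetric law with bounded support and $E[\Delta_l^{-2}]<\infty$.

With empty products equal to one, put
$$q_n=\big(1-(1-\alpha)b(n)\big)^{L_n},\quad \gamma_k=\sum_{n\in B_k}c(n),\quad \lambda_k=\sum_{n\in B_k}c(n)\prod_{m=n_k}^{n+\theta-1}q_m.\tag{5}$$
Thus $\gamma_k$ is the total actor step size in a block, and $\lambda_k$ measures the part spent before the critics have adjusted.

*Assumption (C):* $\sum_k\gamma_k^2<\infty$ and $\lambda_k/\gamma_k\to0$.

*Remark:* Here are two ways to satisfy (C).

1. *Keep the recursions of [3] and hold the perturbation.* Once $b(n)\le1$, we have $(1-\alpha)b(n)\le1-q_n$. Telescoping then gives
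$$\lambda_k\le\frac1{1-\alpha}\max_{n\in B_k}\frac{c(n)}{b(n)}.$$
For the step sizes $c(n)=1/n$ and $b(n)=n^{-2/3}$ used in [3], take $n_k=k^4$. Then $\gamma_k\sim4/k$ and $\lambda_k=O(k^{-4/3})$, so (C) holds for every fixed $L$.

2. *Redraw the perturbation in every round and lengthen the rounds.* For any step sizes satisfying (2), take $n_k=k$, $\theta=1$ and $L_nb(n)\to\infty$. Then $\gamma_k=c(k)$ and $\lambda_k/\gamma_k=q_k\to0$.

## III. Convergence Analysis

Throughout this section, (A)–(C) and (2) hold. We begin with the estimate that exact critics would supply. For $\Delta$ distributed as in (B), define
$$H_l(\pi,\Delta)=\frac{V_{\Gamma(\pi-\delta\Delta)}(i(l))-V_{\Gamma(\pi+\delta\Delta)}(i(l))}{2\delta\Delta_l},\qquad h(\pi)=E[H(\pi,\Delta)].$$
We take $\delta$ so small that $2\delta\|\Delta\|$ never exceeds the shortest side of $X$.

*Lemma 2:* There is $\beta(\delta)$, tending to zero as $\delta\downarrow0$, such that for every $\pi$ and $l$,
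$$|h_l(\pi)+w\,\partial_lJ(\pi)|\le\beta(\delta)\quad\text{for some }w\in[w_0,1].$$

*Proof:* Let $z=(\Gamma(\pi+\delta\Delta)-\Gamma(\pi-\delta\Delta))/(2\delta)$, so that $\|z\|\le\|\Delta\|$. By the mean value theorem and uniform continuity of the derivatives,
$$H_l(\pi,\Delta)=-\frac1{\Delta_l}\Big(\sum_jz_j\,\partial_jV_\pi(i(l))+o(1)\Big)$$
as $\delta\downarrow0$, with $o(1)$ uniform in $\pi$ and $\Delta$. The remainder contributes $o(1)$ to the mean because $E|1/\Delta_l|<\infty$.

For $j\ne l$, independence and symmetry give $E[z_j/\Delta_l]=E[z_j]\,E[1/\Delta_l]=0$. At most one of $\pi_l\pm\delta\Delta_l$ is moved by the projection, so $z_l/\Delta_l\in[1/2,1]$. Now apply Lemma 1. ■

The next lemma contains the remaining probabilistic work.

*Lemma 3:* With probability one, we can write
$$u_l(n)=-c(n)\big(w_l(n)\,\partial_lJ(\pi(n))+e_l(n)\big)+\xi_l(n),\tag{6}$$
where $w_l(n)\in[w_0,1]$, $\limsup_n\|e(n)\|\le\beta(\delta)$, and $\sum_n\xi(n)$ converges.

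*Proof:* The constants in $O(\cdot)$ below are deterministic and may depend on $\delta$.

If $b(n)\le1$, then (3) is a convex combination and does not increase $\max\{\|V\|,\max K/(1-\alpha)\}$. Only finitely many updates have $b(n)>1$, so the critics are bounded by a deterministic constant. With $Z_k=\max_l|\Delta_l(n_k)|^{-1}$, it follows that
$$\sum_{n\in B_k}\|u(n)\|=O(\gamma_kZ_k).\tag{7}$$
Since $\Gamma$ is nonexpansive, $\pi(n)$ and $\pi^r(n)$ vary by $O(\gamma_kZ_k)$ over $B_k$. Moreover, $\gamma_kZ_k\to0$ a.s., because $E\sum_k\gamma_k^2Z_k^2<\infty$.

Let $\mathcal G_k$ and $\mathcal H_k$ be the histories just before and just after $\Delta(n_k)$ is drawn. Take $k$ so large that $b(n)\le1$ on $B_k$, fix $r$, and put $\bar\pi=\pi^r(n_k)$. Consider one update (3) in a round $n\in B_k$, and write $b=b(n)$. Given the whole past, its mean is
$$(1-b)V+bF_{\pi^r(n)}V=(1-b)V+bF_{\bar\pi}V+b\,O(\gamma_kZ_k),$$
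by (A). The map $F_{\bar\pi}$ is affine and $\mathcal H_k$-measurable. The update therefore takes $x=E[V\mid\mathcal H_k]-V_{\bar\pi}$ to
$$x'=(1-b)x+b\alpha P_{\bar\pi}x+b\,O(\gamma_kZ_k).$$
Hence, for a suitable constant $C_1$,
$$\|x'\|-C_1\gamma_kZ_k\le\big(1-(1-\alpha)b\big)\big(\|x\|-C_1\gamma_kZ_k\big).$$
Iterating from the start of the block gives
$$E[V^r_n\mid\mathcal H_k]=V_{\bar\pi}+O\Big(\prod_{m=n_k}^{n-1}q_m+\gamma_kZ_k\Big),\qquad n_k\le n\le n_{k+1}.$$

Let $U_k=\sum_{n\in B_k}u(n)$. Substitution in (4) yields
$$E[U_k\mid\mathcal H_k]=\gamma_kH(\pi(n_k),\Delta(n_k))+O(\lambda_kZ_k+\gamma_k^2Z_k^2).$$
Averaging over $\Delta(n_k)$ and using (B) and (C), we get
$$\bar u_k:=E[U_k\mid\mathcal G_k]/\gamma_k=h(\pi(n_k))+o(1).\tag{8}$$

Set $\xi(n)=u(n)-c(n)\bar u_k$ for $n\in B_k$. The block sums $U_k-E[U_k\mid\mathcal G_k]$ are martingale differences. By (7), their second moments are $O(\gamma_k^2)$, so their series converges a.s. Partial sums within a block are $O(\gamma_kZ_k+\gamma_k)$, which tends to zero a.s. Thus $\sum_n\xi(n)$ converges a.s.

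Finally, $\nabla J(\pi(n))-\nabla J(\pi(n_k))\to0$ a.s., uniformly over $n\in B_k$. Together with (8) and Lemma 2, this gives (6). ■

The rest of the argument is deterministic, on a path where Lemma 3 holds. Put
$$J_n=J(\pi(n)),\qquad\Lambda=\max_X\|\nabla J\|_1,\qquad C=7\Lambda+3.$$
For $\rho\in(0,1]$, choose $T_\rho\in(0,1]$ such that $\|\nabla J(x)-\nabla J(y)\|_1\le\rho$ whenever $\|x-y\|\le CT_\rho$. The constants $\Lambda$, $C$ and $T_\rho$ depend on neither $\delta$ nor the path. Given a window length $T>0$, let $m^+$ be the least index with $\sum_{t=m}^{m^+-1}c(t)\ge T$.

*Lemma 4:* Let $\beta(\delta)<\rho\le1$ and $0<T\le T_\rho$. For all large $m$,
$$\|\pi(n)-\pi(m)\|\le CT\qquad(m\le n\le m^+),\tag{9}$$
$$J_{m^+}\le J_m-T\big(\psi(\pi(m))-C\rho\big).\tag{10}$$

*Proof:* Take $m$ so large that, from $m$ on, $c(t)\le T$, $\|e(t)\|\le\rho$, and every sum of consecutive $\xi(t)$ has norm at most $\rho T$. Then $\sum_{t=m}^{m^+-1}c(t)\le2T$.

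Fix $l$ and $n\in[m,m^+]$. Let $\nu$ be the last index in $(m,n]$ with $\pi_l(\nu)=\underline a_l$, or let $\nu=m$ if there is none. Between $\nu$ and $n$, the projection can only lower this coordinate. Therefore
$$\pi_l(n)\le\pi_l(\nu)+\sum_{t=\nu}^{n-1}u_l(t),\qquad\pi_l(\nu)\le\pi_l(m).\tag{11}$$
By (6), the sum is at most $(2\Lambda+3)T$. The same argument at the upper endpoint gives the matching lower bound. Thus $\|\pi(n)-\pi(m)\|\le(2\Lambda+3)T$, which proves (9).

Let $g$ and $R_l$ be as in (1), evaluated at $\pi(m)$, and suppose $g_l\ge0$. By (6), (9) and the choice of $T_\rho$,
$$u_l(t)\le-c(t)(w_0g_l-2\rho)+\xi_l(t)\qquad(m\le t<m^+).$$
Use this in (11) with $n=m^+$. If $\nu=m$, the terms $-c(t)w_0g_l$ sum to at most $-Tw_0g_l$. If $\nu>m$, those terms are nonpositive and $\pi_l(\nu)-\pi_l(m)=-R_l\le-TR_l$. In both cases,
$$g_l\big(\pi_l(m^+)-\pi_l(m)\big)\le-T|g_l|\min(w_0|g_l|,R_l)+5\rho T|g_l|.$$
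The case $g_l<0$ is symmetric. Summing over $l$ gives
$$g\cdot\big(\pi(m^+)-\pi(m)\big)\le-T\psi(\pi(m))+5\Lambda\rho T.$$
By the mean value theorem, $J_{m^+}-J_m$ exceeds the left side by at most $\rho(2\Lambda+3)T$. This proves (10). ■

*Theorem 1:* Assume (A)–(C) and (2). For every $\epsilon>0$, there is $\delta_0>0$ such that for each $\delta\in(0,\delta_0]$ and each initial policy, the following hold with probability one.

(i) The fraction of time spent outside $M^\epsilon$, weighted by step size, satisfies
$$\limsup_{n\to\infty}\frac{\sum_{t\le n}c(t)\,\mathbf 1\{\pi(t)\notin M^\epsilon\}}{\sum_{t\le n}c(t)}\le\epsilon.$$

(ii) If $J(M)$ has empty interior, then $\pi(n)\in M^\epsilon$ for all large $n$.

*Proof:* We may assume $\epsilon\le1$. By compactness, there is $\mu\in(0,1]$ with $\psi\ge\mu$ outside $M^{\epsilon/2}$. Put
$$\rho=\frac{\epsilon\mu}{2C},\qquad T=\min\Big\{T_\rho,\frac{\epsilon}{2C}\Big\},$$
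and choose $\delta_0$ so that $\beta(\delta)<\rho$ for $\delta\le\delta_0$.

(i) Starting from a large index, divide time into consecutive windows $[m,m^+)$. Call a window bad if $\pi(m)\notin M^{\epsilon/2}$. Since $J$ is bounded, summing (10) shows that the bad windows have upper density at most $C\rho/\mu=\epsilon/2$. By (9), the policy stays in $M^\epsilon$ throughout each of the remaining windows. Every window has total step size between $T$ and $2T$, so (i) follows.

(ii) By (10), every late visit outside $M^\epsilon$ is followed by a decrease of $J$ by at least $\tau=T\mu/2$. Since $J(M)$ has empty interior, there is a finite set $Y$, disjoint from $J(M)$, that meets every open interval of length $\tau$ contained in $J(X)$. The compact set $J^{-1}(Y)$ misses $M$, so $\psi>C\rho'$ on it for some $\rho'\in(0,\rho]$. Decrease $\delta_0$ so that $\beta(\delta)<\rho'$ for $\delta\le\delta_0$. None of these choices depends on the path.

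Suppose that $\pi(n)\notin M^\epsilon$ infinitely often. Then $\limsup J_n-\liminf J_n\ge\tau$, so there are $y\in Y$ and $\sigma>0$ with
$$\liminf J_n<y<y+\sigma<\limsup J_n.$$
Hence there are pairs $m<n$, with $m$ arbitrarily large, such that
$$J_m\le y,\qquad J_t>y\ \ (m<t\le n),\qquad J_n>y+\sigma.\tag{12}$$
Since $u(m)\to0$, we have $J_m\to y$ along these pairs. All limit points of the corresponding $\pi(m)$ thus lie in $J^{-1}(Y)$, so eventually $\psi(\pi(m))>C\rho'$.

Apply Lemma 4 with $\rho'$ and a window length $T'\le T_{\rho'}$ such that $\Lambda CT'<\sigma$. By (9), $J_t<y+\sigma$ for $m\le t\le m^+$, so $m<m^+<n$. By (10), $J_{m^+}<J_m\le y$. This contradicts (12). ■

*Remark:* The hypothesis in (ii) is the weak Sard condition of [5]. It holds if $M$ is countable, and also if $K$ and $p$ are $C^d$ in the action. Indeed, each point of $M$ is a vertex of $X$ or a critical point of $J$ on the relative interior of a face. By Sard's theorem [9], the critical values of a real $C^k$ function on an open subset of $\mathbb R^k$ have measure zero. Without such a condition, a gradient flow can have chain-recurrent points that are not stationary; see [12, Sec. 2].

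Symmetry is used only through $E[1/\Delta_l]=0$. The condition $E[\Delta_l]=0$ in [3] does not cancel the cross terms near the boundary. For example, let the components equal $1$ and $-2$ with probabilities $2/3$ and $1/3$. If $\pi_j=\underline a_j+\delta$ and $l\ne j$, then $E[z_j/\Delta_l]=1/12$ in the proof of Lemma 2, however small $\delta$ is. We have not proved that either symmetry or the weak Sard condition is necessary for the conclusion of (ii).

## IV. A Counterexample

We now keep the number of critic steps bounded and draw an independent fair sign $\Delta(n)=\pm1$ in every round. This choice satisfies the hypotheses of [3] and is the one used in its experiments. It also satisfies (B), with $n_k=k$, but it violates (C).

*Theorem 2:* Let $\alpha\in(0,1)$, $\theta\in\{0,1\}$ and $L_n\le L$, and let the step sizes satisfy (2) with $b(n)\le1$. There are an MDP with one state, affine cost and a single Kuhn–Tucker point, and an initial policy, such that for every $\delta>0$,
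$$\Pr\big(\operatorname{dist}(\pi(n),M)\ge1/2\text{ for all }n\big)\ge0.99.$$
In particular, [3, Th. 1] fails for every $\epsilon<1/2$.

*Proof:* By (2) and the Cauchy–Schwarz inequality, $\sum_nb(n)c(n)<\infty$. Choose $\kappa>0$, independently of $\delta$, so that
$$2\kappa L\sum_nb(n)c(n)\le\tfrac14,\qquad16\kappa^2\sum_nc(n)^2\le0.01.$$
Take one state, action set $[-1,1]$, cost $\kappa(1-\alpha)(1+a)$, and $\pi(0)=0$. Then $V_\pi=\kappa(1+\pi)$ and $M=\{-1\}$. The opposite sign convention gives $M=\{1\}$.

Put $D_n=(V^1_n-V^2_n)/(2\delta)$. There is no simulation noise, and (3) gives
$$D_{n+1}=q_nD_n+(1-q_n)\,\kappa\,\frac{\pi^1(n)-\pi^2(n)}{2\delta},\qquad D_0=0.$$
The fraction has absolute value at most one, and $0\le1-q_n\le\min\{1,Lb(n)\}$. Hence
$$|D_n|\le\kappa,\qquad|D_{n+1}-D_n|\le2\kappa Lb(n).\tag{13}$$

Since $D_n$ depends only on $\Delta(0),\ldots,\Delta(n-1)$, the sums
$$W_n=\sum_{t<n}c(t)D_t\Delta(t)$$
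form a martingale with $E[W_n^2]\le\kappa^2\sum_tc(t)^2$. The Kolmogorov–Doob inequality states that $\Pr(\sup_n|W_n|>x)\le x^{-2}\sup_nE[W_n^2]$. Thus $\sup_n|W_n|\le1/4$ with probability at least $0.99$.

Now $u(t)=c(t)D_{t+\theta}\Delta(t)$. By (13), $\sum_{t<n}u(t)$ differs from $W_n$ by at most $1/4$. On the event above, all these partial sums therefore lie in $[-1/2,1/2]$. By induction, the projection in (4) never acts, and $|\pi(n)|\le1/2$ for all $n$. ■

*Remark:* The step that fails in [3] is its Lemma 5, which says that each critic approaches the value of its current perturbed policy. On the event above, with $\delta\le1/2$, this would give $D_n+\kappa\Delta(n)\to0$. That is impossible, because $D_{n+1}-D_n\to0$ while $\Delta(n)$ a.s. changes sign infinitely often.

In this example, the actor increments have conditional mean zero when $\theta=0$. When $\theta=1$, their total drift is at most $2\kappa L\sum_nb(n)c(n)$. This bound is finite for every $\kappa$, although it can be large when $L$ is large. The counterexample therefore does not rule out good behavior in particular experiments.

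## V. Conclusion

The convergence theorem of [3] fails because a bounded number of shrinking critic steps cannot follow a perturbation that is redrawn in every round. Holding the perturbation, or lengthening the rounds, removes this obstruction. With symmetric perturbations and the weak Sard condition, the original conclusion then follows from a contraction for the mean critic, one martingale, and one descent inequality.
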